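# Exact Approximation Thresholds for Per-Round Beamforming and Power Control in Wireless Federated Learning with Adaptive Reweighing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the exact power control of Guo *et al.* for wireless federated learning (FL) extends beyond a single-antenna parameter server (PS). Their scheme lets the uplink powers set the aggregation weights, and minimizes in each round a performance gap made of a downlink and an uplink noise term. We keep this objective and give the PS $N$ antennas, with one transmit and one receive beamformer per round. Channels are perfectly known and need not be reciprocal, and $N$ is part of the input. We prove that the worst-case ratio of the optimum to its semidefinite relaxation (SDR) is exactly $3/2$ under the sum uplink power constraint. Under individual constraints it is exactly an explicit constant $\kappa_{\rm ind}\approx1.8905$. A randomized polynomial-time algorithm comes arbitrarily close to these ratios, and approximating the optimum within any smaller constant is NP-hard. Independent Rayleigh channels with suitably balanced links are asymptotically worst for the SDR. The algorithm rests on a new probabilistic fact: every beamforming gain of a complex Bingham vector has a log-concave law.

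## I. Introduction

Future wireless networks are expected to train machine learning models on data held by edge devices. Federated learning (FL) does so without moving the data [2]. A parameter server (PS) broadcasts a model, the devices improve it, and the PS averages the results. With analog broadcasting and over-the-air computation (AirComp), the bandwidth of a round does not grow with the number of devices, but both links add noise to the model.

Many designs aim to reduce this noise. The authors in [3] combined device selection with receive beamforming. When the aggregation weights are prescribed, the beamforming subproblem is of multicast type, and the authors in [4] showed that its semidefinite relaxation (SDR) can lose a factor linear in the number of devices. The effect of a noisy downlink on convergence was analyzed in [5], [6]. Guo *et al.* [1] treated both links and let the uplink powers determine the weights. For a single-antenna PS, they solved the resulting per-round problem exactly by SDR, under either individual or sum power constraints [1, Theorem 2]. Adjustable weights were also studied in [7]. The authors in [8], [9] carried the reweighing scheme over to a multi-antenna PS. The design in [8] applies alternating optimization to a related objective over reciprocal channels.

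For the objective of [1] with several antennas, sharp results are available when one link is noiseless. Without uplink noise, the problem is an eigenvalue problem. Without downlink noise, it is again an eigenvalue problem under the sum constraint, and it is the complex little Grothendieck problem under individual constraints. The latter has approximation threshold $4/\pi\approx1.27$ [10], [11]. When both links are noisy, we know of no earlier constant-factor guarantee, no hardness factor above $4/\pi$, and no hardness factor at all under the sum constraint.

This paper finds the exact thresholds for the two-link problem. They are $\kappa_{\rm sum}=3/2$ (1.76 dB) and $\kappa_{\rm ind}\approx1.8905$ (2.77 dB). The contributions are the following.

- We prove that the gain of a complex Bingham beamformer in any direction is log-concave (Theorem 1). For concave utilities of the gain, such a beamformer is therefore at least as good as a Gaussian one with the same covariance, while its norm is exactly one.
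- We use this to round the SDR with loss at most $\kappa_{\rm sum}$ or $\kappa_{\rm ind}$, for all channels and all numbers of antennas and devices (Theorem 2).
- We show that neither constant can be lowered when the number of antennas is unbounded and the links need not be reciprocal. Independent Rayleigh channels with balanced links attain both constants in the limit (Theorem 3). Beating them by any method is NP-hard (Theorem 4).

The Bingham law [13] is the maximum-entropy law on the sphere with a given covariance. Leake and Vishnoi [14] showed how to compute it and discussed its relation to SDR rounding. Unit-norm random beamformers obtained by normalizing a Gaussian vector, which have a different law, were used for multicasting in [15]. Our hardness proof uses the label cover subspace and decoding argument of [11], [12]. We extract from it a comparison that holds for a class of concave utilities, and apply that comparison to both links.

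Section II describes the system, and Section III analyzes random beamformers. Section IV gives the algorithm, Section V gives the matching lower bounds, and Section VI concludes.

*Notation:* Bold letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean norm. $\Delta_K$ is the probability simplex in $\mathbb R^K$, and $\mathrm j=\sqrt{-1}$. Throughout, $\xi$ and $\zeta$ are independent exponential variables of mean one, independent of everything else. We set $0/0=0$ and $a/0=\infty$ for $a>0$. Running times of rounding procedures refer to the usual real-number model.

## II. System Model

### A. Preliminaries

A PS with $N$ antennas and $K$ single-antenna devices train a model $\mathbf w\in\mathbb R^d$. We consider one round. The downlink and uplink channels of device $k$ are arbitrary vectors $\mathbf h_k^{\rm dl},\mathbf h_k^{\rm up}\in\mathbb C^N$. The PS uses a unit-norm transmit beamformer $\mathbf g$ and a unit-norm receive beamformer $\mathbf f$. The channels and the norms of the uploaded models are treated as known inputs of the design. For $N=1$, this is the system of [1].

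### B. Wireless FL Algorithm

A round has three steps.

1. **Broadcasting:** The PS sends $\mathbf w$ along $\mathbf g$ at full power. After equalization, device $k$ holds $\mathbf w+\tilde{\mathbf n}_k$. The noise vectors are independent, with variances proportional to $1/|(\mathbf h_k^{\rm dl})^H\mathbf g|^2$.
2. **Local Model Update:** Device $k$ runs $E$ stochastic gradient steps and obtains $\mathbf w_k^E\ne\mathbf 0$.
3. **Model Aggregation:** Device $k$ sends $p_k\mathbf w_k^E/(\mathbf f^H\mathbf h_k^{\rm up})$ with $p_k\ge0$. It is unselected if $p_k=0$. The PS combines with $\mathbf f$ and divides by $\sum_jp_j$.

With $\mathbf n$ denoting the receiver noise, the new model is

$$\sum_k\rho_k\mathbf w_k^E+\frac{\mathbf n}{\sum_jp_j},\qquad \rho_k=\frac{p_k}{\sum_jp_j}.$$

Device $k$ spends energy $e_k=p_k^2\|\mathbf w_k^E\|^2/|\mathbf f^H\mathbf h_k^{\rm up}|^2$. We impose one of the constraints

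$$e_k\le P_k\ \text{ for all }k\quad\text{(individual)},\qquad \sum_ke_k\le P_{\rm tot}\quad\text{(sum)}.\tag{1}$$

The performance gap minimized in [1, Sec. IV], evaluated on the beamformed channels, is

$$G(\mathbf f,\mathbf g,\mathbf p)=c_{\rm d}\sum_k\frac{\rho_k^2}{|(\mathbf h_k^{\rm dl})^H\mathbf g|^2}+\frac{c_{\rm u}}{(\sum_jp_j)^2}.\tag{2}$$

The constants $c_{\rm d},c_{\rm u}>0$ collect the noise powers, the downlink budget and the learning parameters.

**Remark 1.** For a given design, the two terms of (2) are proportional to the mean squared norms of $\sum_k\rho_k\tilde{\mathbf n}_k$ and $\mathbf n/\sum_jp_j$. Thus (2) measures the noise injected in the round. Our results concern this quantity and do not use the convergence bound in [1, Theorem 1]. The objective in [8] has an additional term that is linear in the weights, and it is not covered here.

## III. Beamforming Gain Analysis

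Gaussian randomization preserves the covariance prescribed by an SDR solution, but violates the norm constraint. Normalizing the sample changes the covariance. For example, normalizing $\mathcal{CN}(\mathbf 0,\mathrm{diag}(2/3,1/3))$ gives $\mathbb E|f_1|^2=2-2\ln2<2/3$. This section provides a rounding law that avoids both losses.

### A. Preliminaries

For a Hermitian matrix $\mathbf A$, the complex Bingham law $\mathcal B(\mathbf A)$ has density proportional to $\exp(\mathbf f^H\mathbf A\mathbf f)$ on the unit sphere of $\mathbb C^N$. We use the closure of log-concavity under convolution and three further known facts.

- **(F1)** [16] If $Z_1,\dots,Z_n$ are independent with log-concave densities and $\ell$ is nondecreasing, then $\mathbb E[\ell(Z_i)\mid\sum_jZ_j=s]$ is nondecreasing in $s$.
- **(F2)** [17] If $w$ is an integrable log-concave function on $[0,\infty)$ and $\mu_j=\frac1{j!}\int z^jw(z)\,dz$, then $\mu_j^2\ge\mu_{j-1}\mu_{j+1}$ for $j\ge1$.
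- **(F3)** [18, Lemma 5.5] A log-concave density on $\mathbb R$ with variance at most one is at least $1/8$ at its mean.

### B. Theoretical Results on Bingham Beamformers

The first lemma is a simple form of the computability results in [14]. Appendix A gives a direct proof.

**Lemma 1.** *Let $\mathbf S\succeq0$ have trace one, and let $0<\epsilon<1$. There is a Hermitian $\mathbf A$ such that $\mathbf f\sim\mathcal B(\mathbf A)$ satisfies $\mathbb E[\mathbf f\mathbf f^H]\succeq(1-\epsilon)\mathbf S$. In expected time polynomial in $N$ and $1/\epsilon$, one can find such an $\mathbf A$ with probability at least $0.99$ and sample from $\mathcal B(\mathbf A)$.*

The main result of this section controls the entire law of each gain.

**Theorem 1.** *Let $\mathbf f\sim\mathcal B(\mathbf A)$. If $N\ge2$ and $\|\mathbf u\|=1$, then $|\mathbf u^H\mathbf f|^2$ has a log-concave density on $(0,1)$. Consequently, for all $N\ge1$, all $\mathbf u\in\mathbb C^N$ and all continuous concave $\varphi:[0,\infty)\to[0,\infty)$,*

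$$\mathbb E\,\varphi(|\mathbf u^H\mathbf f|^2)\ge\mathbb E\,\varphi(\mu\xi),\qquad\text{where }\mu=\mathbb E|\mathbf u^H\mathbf f|^2.\tag{3}$$

*Proof:* See Appendix B. ∎

**Remark 2.** The right-hand side of (3) is the utility of a Gaussian beamformer with the same covariance. The theorem is easy when $\mathbf u$ is an eigenvector of $\mathbf A$. We need it in every direction, because one beamformer serves all devices.

## IV. Performance Gap Minimization

### A. Problem Formulation

Let $G^*$ be the minimum of (2) over unit vectors $\mathbf f,\mathbf g$ and powers satisfying (1). We assume that some device has both channels nonzero, so that $G^*<\infty$. Define

$$\mathbf u_k=\sqrt{\frac{P_k}{c_{\rm u}\|\mathbf w_k^E\|^2}}\;\mathbf h_k^{\rm up},\qquad\mathbf v_k=\frac{\mathbf h_k^{\rm dl}}{\sqrt{c_{\rm d}}},$$

with $P_k$ replaced by $P_{\rm tot}$ in the sum case. The normalized gains are $x_k=|\mathbf u_k^H\mathbf f|^2$ and $y_k=|\mathbf v_k^H\mathbf g|^2$. Constraint (1) becomes $U(\mathbf p,\mathbf x)\le c_{\rm u}$, where

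$$U_{\rm ind}(\mathbf p,\mathbf x)=\max_k\frac{p_k^2}{x_k},\qquad U_{\rm sum}(\mathbf p,\mathbf x)=\sum_k\frac{p_k^2}{x_k}.$$

We omit the subscript in statements that hold in both cases. For fixed weights, it is best to scale $\mathbf p$ until the constraint is tight. The smallest gap for given gains is therefore

$$\frac1{\Phi(\mathbf x,\mathbf y)}:=\min_{\boldsymbol\rho\in\Delta_K}\Big[\sum_k\frac{\rho_k^2}{y_k}+U(\boldsymbol\rho,\mathbf x)\Big].\tag{4}$$

For $x,y\ge0$, define

$$H(x,y)=\max_{z\ge0}\Big(2z-\frac{z^2}x-\frac{z^2}y\Big)=\frac{xy}{x+y},\qquad\psi(x,y)=\max_{0\le z\le\sqrt x}\Big(2z-\frac{z^2}y\Big).\tag{5}$$

The maximizers are $z=H(x,y)$ and $z=\min\{\sqrt x,y\}$, respectively. Both functions are continuous, vanish on the axes, and lie between $0$ and $y$.

**Lemma 2.** *The functions $H$, $\psi$ and $\Phi$ are concave and nondecreasing, and $\Phi$ is homogeneous of degree one. Moreover,*

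$$\Phi_{\rm sum}=\sum_kH(x_k,y_k),\qquad\Phi_{\rm ind}=\max_{\lambda\ge0}\Big[\sum_k\psi(\lambda x_k,y_k)-\lambda\Big].\tag{6}$$

*Proof:* Apply the quadratic transform $1/Q=\max_{s\ge0}(2s-s^2Q)$ [19] to (4), and put $\mathbf r=s\boldsymbol\rho$. This gives

$$\Phi(\mathbf x,\mathbf y)=\max_{\mathbf r\ge\mathbf 0}\Big[2\sum_kr_k-\sum_k\frac{r_k^2}{y_k}-U(\mathbf r,\mathbf x)\Big].\tag{7}$$

Since $z^2/y$ is jointly convex, (5) and (7) are partial maxima of concave functions over convex sets, and are thus concave. Monotonicity and homogeneity are immediate. In the sum case, (7) separates over $k$. In the individual case, it separates after we replace $U$ by a variable $\lambda$ subject to $r_k^2\le\lambda x_k$ for all $k$. ∎

For fixed beamformers, power control is therefore at most a scalar search, as in relay beamforming [20]. The optimal $\mathbf p$ is the maximizer $\mathbf r$ of (7), scaled to make (1) tight.

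The SDR replaces $\mathbf f\mathbf f^H$ and $\mathbf g\mathbf g^H$ by matrices of any rank:

$$\frac1{G^{\rm sdr}}=\max_{\substack{\mathbf S_{\rm u},\mathbf S_{\rm d}\succeq0\\ \mathrm{tr}\,\mathbf S_{\rm u}=\mathrm{tr}\,\mathbf S_{\rm d}=1}}\Phi\big((\mathbf u_k^H\mathbf S_{\rm u}\mathbf u_k)_k,\ (\mathbf v_k^H\mathbf S_{\rm d}\mathbf v_k)_k\big).\tag{8}$$

By (7), this is a semidefinite program, because $r^2/y\le s$ is a $2\times2$ linear matrix inequality. Clearly $G^{\rm sdr}\le G^*$. For $N=1$ equality holds, and (8) has the value computed in [1, Theorem 2].

### B. Approximate Solution

We first define the constants. For $b>0$, let $R=\min\{\sqrt\xi,\zeta/b\}$. Since $\mathbb E\min\{\xi,a\}=1-e^{-a}$,

$$\mathbb E\Big[\frac{R^2}\zeta\Big]=\int_0^\infty e^{-bz}\,\frac{1-e^{-z^2}}z\,dz.\tag{9}$$

This decreases continuously and strictly from $\infty$ to $0$ as $b$ grows. From now on, $b$ is the unique value for which (9) equals one. Put

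$$m=\mathbb ER=\int_0^\infty e^{-z^2-bz}dz,\qquad\alpha=\frac bm,\qquad\kappa_{\rm ind}=\frac1{m^2},\qquad\kappa_{\rm sum}=\frac32.\tag{10}$$

We have $R\le\zeta/b$, strictly with positive probability. Hence $1=\mathbb E[R^2/\zeta]<m/b$, so $0<\alpha<1$. Also $m\le\mathbb E\sqrt\xi<1$. Numerically, $b\approx0.3714$, $m\approx0.7273$, $\alpha\approx0.511$ and $\kappa_{\rm ind}\approx1.8905$. No proof uses these decimals.

**Lemma 3.** *For all $x,y\ge0$,*

$$\mathbb EH(x\xi,y\zeta)\ge\tfrac23H(x,y),\qquad\mathbb E\psi(m^2x\xi,y\zeta)\ge m^2\psi(x,y).\tag{11}$$

*Furthermore,*

$$2\,\mathbb EH(\xi,\zeta)=\tfrac23,\qquad\max_{\lambda\ge0}\big[\mathbb E\psi(\lambda\xi,\zeta/\alpha)-(1-\alpha)\lambda\big]=m^2,\tag{12}$$

*and the maximum is attained at $\lambda=m^2$.*

*Proof:* We may assume $x,y>0$. The sum $\xi+\zeta$ has mean two and is independent of $\xi/(\xi+\zeta)$, which is uniform on $[0,1]$. Thus $\mathbb EH(\xi,\zeta)=2\cdot\frac16=\frac13$.

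Let $Q=2H(\xi,\zeta)$. Then $Q^2/\xi+Q^2/\zeta=2Q$, so symmetry gives $\mathbb E[Q^2/\xi]=\mathbb E[Q^2/\zeta]=\mathbb EQ=2/3$. Write $h=H(x,y)$ and take $z=hQ$ in the definition of $H(x\xi,y\zeta)$. This yields

$$\mathbb EH(x\xi,y\zeta)\ge\tfrac23\Big(2h-\frac{h^2}x-\frac{h^2}y\Big)=\tfrac23h.$$

Next let $r=\min\{\sqrt x,y\}$. The choice $z=mrR$ is feasible for $\psi(m^2x\xi,y\zeta)$. Its expected value is $2m^2r-m^2r^2/y=m^2\psi(x,y)$. This proves (11).

Finally, let $W(\lambda)$ be the concave function maximized in (12). At $\lambda=m^2$, the maximizer in $\psi$ is $z=\min\{m\sqrt\xi,\zeta/\alpha\}=mR$. Hence

$$W(m^2)=2m^2-\alpha m^2-(1-\alpha)m^2=m^2.$$

From (5), $x\,\partial_x\psi(x,y)=z-z^2/y\in[0,\sqrt x]$, where $z$ is the maximizer. We may therefore differentiate under the expectation, and

$$m^2W'(m^2)=m^2-\alpha m^2-(1-\alpha)m^2=0.$$

So $\lambda=m^2$ is a global maximizer. ∎

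> **Algorithm 1: SDR with Bingham rounding**
>
> 1. Solve (8) within a factor $1-\epsilon$, obtaining $\mathbf S_{\rm u}$ and $\mathbf S_{\rm d}$.
> 2. Apply Lemma 1 to each matrix, obtaining $\mathbf A_{\rm u}$ and $\mathbf A_{\rm d}$.
> 3. Draw $\lceil3/\epsilon\rceil$ pairs $\mathbf f\sim\mathcal B(\mathbf A_{\rm u})$, $\mathbf g\sim\mathcal B(\mathbf A_{\rm d})$, all independently.
> 4. Compute the optimal powers for each pair from (6), and return the best design.

**Theorem 2.** *For all $N$, $K$ and channels, and under either constraint in (1),*

$$G^{\rm sdr}\le G^*\le\kappa\,G^{\rm sdr}.$$

*For $0<\epsilon<1/(3\kappa)$, Algorithm 1 runs in expected time polynomial in the input size and $1/\epsilon$. With probability at least $0.9$, it returns a feasible design with $G\le G^{\rm sdr}/(1/\kappa-3\epsilon)$.*

*Proof:* Let $\mathbf f,\mathbf g$ be independent Bingham vectors. Let $X_k,Y_k$ be their normalized gains, with means $\bar x_k,\bar y_k$. Apply (3) first to $X_k$ with $Y_k$ fixed, and then to $Y_k$. Together with (11), this gives

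$$\mathbb EH(X_k,Y_k)\ge\mathbb EH(\bar x_k\xi,\bar y_k\zeta)\ge\tfrac23H(\bar x_k,\bar y_k).$$

In the individual case, let $\lambda$ be optimal in (6) for $(\bar{\mathbf x},\bar{\mathbf y})$, and use $m^2\lambda$ for the random gains. The same two steps give

$$\mathbb E\Phi_{\rm ind}(\mathbf X,\mathbf Y)\ge\sum_k\mathbb E\psi(m^2\lambda\bar x_k\xi,\bar y_k\zeta)-m^2\lambda\ge m^2\,\Phi_{\rm ind}(\bar{\mathbf x},\bar{\mathbf y}).$$

In both cases,

$$\mathbb E\Phi(\mathbf X,\mathbf Y)\ge\Phi(\bar{\mathbf x},\bar{\mathbf y})/\kappa.\tag{13}$$

For the laws provided by Lemma 1 in step 2, monotonicity and homogeneity give $\Phi(\bar{\mathbf x},\bar{\mathbf y})\ge(1-\epsilon)^2/G^{\rm sdr}$. Every sample satisfies $\Phi(\mathbf X,\mathbf Y)\le1/G^*$. Letting $\epsilon\to0$ in (13) proves $G^*\le\kappa G^{\rm sdr}$.

The variable $G^{\rm sdr}\Phi(\mathbf X,\mathbf Y)$ lies in $[0,1]$ and has mean at least $1/\kappa-2\epsilon$. It is therefore at least $1/\kappa-3\epsilon$ with probability at least $\epsilon$. The algorithm fails with probability at most $0.02+e^{-3}<0.1$. ∎

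## V. Lower Bounds

Both lower bounds use the same scaling of the links. Given vectors $\mathbf a_k,\mathbf a_k'$ for $k\le K$, the *balanced instance* is

$$(\mathbf u_k,\mathbf v_k)=\begin{cases}\sqrt{2/K}\,(\mathbf a_k,\mathbf a'_k)&\text{(sum)},\\[4pt]\Big(\dfrac{\mathbf a_k}{K\sqrt{1-\alpha}},\dfrac{\mathbf a'_k}{\sqrt{\alpha K}}\Big)&\text{(individual)}.\end{cases}\tag{14}$$

In this section, $X_k=|\mathbf a_k^H\mathbf f|^2$ and $Y_k=|\mathbf a_k'^H\mathbf g|^2$. By (6) and the identity $\psi(c^2x,cy)=c\,\psi(x,y)$,

$$\Phi_{\rm sum}=\frac2K\sum_kH(X_k,Y_k),\qquad\Phi_{\rm ind}=\max_{\lambda\ge0}\Big[\frac1K\sum_k\psi(\lambda X_k,Y_k/\alpha)-(1-\alpha)\lambda\Big].\tag{15}$$

Two observations will be used. If all $X_k$ and $Y_k$ equal one, uniform weights give $G=1$. If $\frac1K\sum_kY_k\le2$, the bound $\psi(x,y)\le y$ restricts the maximum in (15) to $\lambda\le\Lambda:=2/(\alpha(1-\alpha))$.

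### A. Rayleigh Fading Channels

The extremal example is the channel model used in the simulations of [1], with $N$ antennas.

**Theorem 3.** *Fix $N$, and let all $\mathbf a_k,\mathbf a_k'$ in (14) be independent $\mathcal{CN}(\mathbf 0,\mathbf I_N)$ vectors. Almost surely, as $K\to\infty$, we have $G^*\to\kappa$ and*

$$\liminf\frac{G^*}{G^{\rm sdr}}\ge\begin{cases}\dfrac{3N}{2N+1}&\text{(sum)},\\[6pt](1-1/N)^2\,\kappa_{\rm ind}&\text{(individual)}.\end{cases}$$

*Hence the supremum of $G^*/G^{\rm sdr}$ over all $N$, $K$ and channels is exactly $\kappa$.*

*Proof:* Almost surely $\frac1K\sum_k\mathbf a'_k\mathbf a_k'^H\to\mathbf I$. For large $K$, we may therefore take $\lambda\le\Lambda$ for every $\mathbf g$. The summands in (15) are continuous in $(\mathbf f,\mathbf g,\lambda)$, which ranges over a compact set, and they are bounded by a constant times $\|\mathbf a'_k\|^2$. Thus the strong law of large numbers holds uniformly. For all unit $\mathbf f,\mathbf g$, the pair $(X_k,Y_k)$ has the law of $(\xi,\zeta)$. By (12), $1/G^*\to1/\kappa$.

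In the SDR, take $\mathbf S_{\rm u}=\mathbf S_{\rm d}=\mathbf I/N$. The gains before scaling are then $\bar X_k=\|\mathbf a_k\|^2/N$ and $\bar Y_k=\|\mathbf a'_k\|^2/N$. Their sum has mean two and is independent of $\bar X_k/(\bar X_k+\bar Y_k)\sim\mathrm{Beta}(N,N)$. Thus $2\,\mathbb EH(\bar X_k,\bar Y_k)=2N/(2N+1)$, which proves the sum case.

In the individual case, we may assume $N\ge2$. Choosing $\rho_k\propto\sqrt{\bar X_k}$ in (4) gives

$$\limsup G^{\rm sdr}\le\frac{\alpha\,\mathbb E[\bar X_1/\bar Y_1]+1-\alpha}{(\mathbb E\sqrt{\bar X_1})^2}\le\Big(\frac N{N-1}\Big)^2.$$

Here we used $\mathbb E[1/\bar X_1]=\mathbb E[1/\bar Y_1]=N/(N-1)$ and $(\mathbb E\sqrt{\bar X_1})^2\ge1/\mathbb E[1/\bar X_1]$. The last claim follows from Theorem 2 by letting $N\to\infty$. ∎

**Remark 3.** These results also bound the room for improvement in the single-antenna system of [1].

1. The limit of $G^*$ does not depend on $N$. In this regime, beamforming with any fixed number of antennas gains nothing asymptotically over [1].
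2. Inequality (13) holds, by the same proof, for $N=1$ with independent Rayleigh fading on the two links. Thus replacing every fading gain by its mean raises $\mathbb E[1/G^*]$ by a factor of at most $\kappa$. Theorem 3 shows that this factor is sharp.

### B. Hardness of Approximation

We now show that no other efficient method has a better ratio. Call $\varphi:[0,\infty)\to[0,\infty)$ *$C$-admissible* if it is concave and nondecreasing, $\varphi(0)=0$, and $z\mapsto\varphi(z^2)$ is $C$-Lipschitz.

**Lemma 4.** *Fix $0<\epsilon<1$. Consider lists $\mathbf a_1,\dots,\mathbf a_M\in\mathbb C^N$ with $\frac1M\sum_i\mathbf a_i\mathbf a_i^H\preceq\mathbf I$, whose entries are complex rationals times the square root of a common integer. It is NP-hard to distinguish the following cases.*

- *YES: Some unit vector $\mathbf f$ has $|\mathbf a_i^H\mathbf f|=1$ for all $i$.*
- *NO: For every unit vector $\mathbf f$, every $C$ and every $C$-admissible $\varphi$,*

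$$\frac1M\sum_i\varphi(|\mathbf a_i^H\mathbf f|^2)\le\mathbb E\varphi(\xi)+C\epsilon.\tag{16}$$

*Proof:* See Appendix C. ∎

**Theorem 4.** *Fix either constraint in (1) and a constant $1<\kappa'<\kappa$. With $N$, $K$ and the two sets of channels as input, it is NP-hard to distinguish $G^*\le1$ from $G^*>\kappa'$. This holds even when all devices have equal budgets and equal model norms.*

*Proof:* Take a list from Lemma 4. Create $K=M^2$ devices, one for each ordered pair $(\mathbf a_i,\mathbf a_j)$, and form the balanced instance. In the YES case, using the promised vector on both links gives $G^*\le1$.

In the NO case, fix unit vectors $\mathbf f,\mathbf g$, and let $(X,Y)$ be the gains of a uniformly random device. By construction, $X$ and $Y$ are independent. Each has mean at most one and satisfies (16).

For the sum constraint, note that

$$\frac{\partial}{\partial z}H(z^2,y)=\frac{2zy^2}{(z^2+y)^2}\le\sqrt y.$$

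So $H(\cdot,y)$ is $\sqrt y$-admissible, and symmetrically in the other argument. Applying (16) to $X$ and then to $Y$ gives

$$\mathbb EH(X,Y)\le\mathbb EH(\xi,Y)+\epsilon\,\mathbb E\sqrt Y\le\mathbb EH(\xi,\zeta)+2\epsilon.$$

By (12) and (15), $\Phi_{\rm sum}\le2/3+4\epsilon$.

For the individual constraints, fix $\lambda\le\Lambda$. The function $x\mapsto\psi(\lambda x,y)$ is $2\sqrt\lambda$-admissible. Also,

$$\partial_y\psi(x,y)=\min\{1,x/y^2\}\le x^{1/4}y^{-1/2},$$

so $y\mapsto\psi(x,y/\alpha)$ is $(2x^{1/4}/\sqrt\alpha)$-admissible. Two applications of (16) give

$$\mathbb E\psi(\lambda X,Y/\alpha)\le\mathbb E\psi(\lambda\xi,\zeta/\alpha)+\big(2\sqrt\Lambda+2\Lambda^{1/4}/\sqrt\alpha\big)\epsilon.$$

By (12) and (15), $\Phi_{\rm ind}\le m^2+O(\epsilon)$, with an absolute implied constant.

The scale factors in (14) and Lemma 4 are common to all devices, so they can be absorbed in $c_{\rm d}$ and $c_{\rm u}$. Round their squares upward to rationals, within a factor $1+\epsilon$. By Lemma 2, this preserves the YES case and multiplies $\Phi$ by at most $1+\epsilon$. In the NO case we obtain $1/G^*\le1/\kappa+O(\epsilon)$, which is below $1/\kappa'$ for small $\epsilon$. ∎

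**Remark 4.** We note three consequences.

1. Unless P = NP, no polynomial-time computable lower bound on $G^*$ has a better worst-case constant than (8). Unless NP ⊆ BPP, no randomized polynomial-time design achieves a constant ratio below $\kappa$.
2. The constants come from the coupling of the links. With a noiseless uplink, $\Phi=\sum_ky_k$. With a noiseless downlink, $\Phi_{\rm sum}=\sum_kx_k$ and $\Phi_{\rm ind}=(\sum_k\sqrt{x_k})^2$. Under the sum constraint, each link alone is thus solved by an eigenvector, while the pair has threshold $3/2$.
3. The reweighing of [1] is what makes a constant ratio possible. Suppose the weights are fixed at $1/K$. The YES case still has $G\le1$, and the downlink term is a constant multiple of $\mathbb E[1/Y]$. In the NO case, (16) applied to $H(\cdot,c)$ gives $\mathbb E[1/Y]\ge\mathbb E[1/(\zeta+c)]-\epsilon c^{-3/2}$. This is arbitrarily large if $c$ and then $\epsilon$ are small. With fixed weights, every constant ratio is therefore NP-hard.

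## VI. Conclusion

We examined the per-round design problem of [1] for a multi-antenna PS with perfectly known channels. Exact solvability at one antenna gives way to an approximation threshold of $3/2$ under the sum constraint and $\kappa_{\rm ind}\approx1.8905$ under individual constraints. SDR with Bingham rounding approaches both constants, balanced Rayleigh channels show that the analysis is tight, and any smaller constant is NP-hard. The lower bounds use a growing number of antennas and non-reciprocal links. The exact SDR ratio for each fixed $N\ge2$ and the thresholds under reciprocity are not determined here.

## Appendix A: Proof of Lemma 1

The case $N=1$ is trivial. Work in an eigenbasis of $\mathbf S$, with eigenvalue vector $\boldsymbol\nu^0\in\Delta_N$, and take $\mathbf A=-\mathrm{diag}(\boldsymbol\theta)$. Then $\mathbf f$ has independent uniform phases, and $\mathbf s=(|f_i|^2)_i$ has density proportional to $e^{-\langle\boldsymbol\theta,\mathbf s\rangle}$ on $\Delta_N$. Thus $\mathbb E[\mathbf f\mathbf f^H]=\mathrm{diag}(\mathbb E_{\boldsymbol\theta}\mathbf s)$.

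*Sampling.* Adding a constant to all $\theta_i$ does not change the law. We may therefore assume that $\theta_i>0$, $\sum_i1/\theta_i=1$ and, after reordering, $\theta_1\le N$. Draw $s_2,\dots,s_N$ as independent exponentials with rates $\theta_i$, and set $s_1=1-\sum_{i\ge2}s_i$. Accept with probability $e^{-\theta_1s_1}\mathbb 1\{s_1\ge0\}$. An accepted sample has the required law.

The acceptance probability is $q(1)/\theta_1$, where $q$ is the density of a sum of $N$ independent exponentials with rates $\theta_i$. This sum is log-concave, with mean one and variance at most one. By (F3), the acceptance probability is at least $1/(8N)$.

*Fitting.* Put $\boldsymbol\nu=(1-\epsilon)\boldsymbol\nu^0+(\epsilon/N)\mathbf 1$ and

$$D(\boldsymbol\theta)=\langle\boldsymbol\theta,\boldsymbol\nu\rangle+\ln\mathbb E_{\mathbf 0}\,e^{-\langle\boldsymbol\theta,\mathbf s\rangle}.$$

Then $D(\mathbf 0)=0$, $\nabla D=\boldsymbol\nu-\mathbb E_{\boldsymbol\theta}\mathbf s$ and $\nabla^2D=\mathrm{Cov}_{\boldsymbol\theta}(\mathbf s)\preceq\mathbf I$. The set $(1-\epsilon)\boldsymbol\nu^0+\epsilon\Delta_N$ has centroid $\boldsymbol\nu$ and relative volume $\epsilon^{N-1}$ in $\Delta_N$. Jensen's inequality on this set gives $D\ge-N\ln(1/\epsilon)$.

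Let $\delta=\epsilon/(4N)$ and start from $\boldsymbol\theta=\mathbf 0$. Compute an estimate $\mathbf z$ with $\|\mathbf z-\nabla D\|\le\delta$. If $\|\mathbf z\|>3\delta$, replace $\boldsymbol\theta$ by $\boldsymbol\theta-\mathbf z$ and repeat. Each such step lowers $D$ by at least $\|\mathbf z\|^2/2-\delta\|\mathbf z\|\ge\delta^2$, so there are at most $N\ln(1/\epsilon)/\delta^2$ steps.

At termination, $\|\nabla D\|\le\epsilon/N$, and hence $\mathbb E_{\boldsymbol\theta}s_i\ge(1-\epsilon)\nu_i^0$ for all $i$. Using exact gradients proves existence. By Hoeffding's inequality, polynomially many samples per step make all the estimates accurate with probability at least $0.99$. ∎

## Appendix B: Proof of Theorem 1

First, we compute the density. Let $n=N-1\ge1$, and index the coordinates by $0,\dots,n$. After a unitary change of basis, $\mathbf u$ is the zeroth basis vector and the block of $\mathbf A$ on coordinates $1,\dots,n$ is diagonal. Write $c_i=[\mathbf A]_{i,i}$ and $q_i=|[\mathbf A]_{0,i}|^2$.

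Under the uniform law on the sphere, $(t,s_1,\dots,s_n)=(|f_0|^2,\dots,|f_n|^2)$ is uniform on the simplex. Moreover,

$$\mathbf f^H\mathbf A\mathbf f=c_0t+\sum_{i=1}^n\big(c_is_i+2\sqrt{q_its_i}\cos\vartheta_i\big),$$

where the angles $\vartheta_i$ are uniform, mutually independent and independent of the moduli. The Bessel function $I_0$ satisfies

$$B(a):=I_0(2\sqrt a)=\frac1{2\pi}\int_0^{2\pi}e^{2\sqrt a\cos\vartheta}d\vartheta=\sum_{j\ge0}\frac{a^j}{(j!)^2}=\prod_{l\ge1}\Big(1+\frac a{a_l}\Big).\tag{17}$$

Here $2\sqrt{a_l}$ are the positive zeros of $J_0$, so $a_l>0$ and $\sum_l1/a_l<\infty$.

For $\boldsymbol\tau\ge\mathbf 0$, define

$$\phi_i(s)=e^{c_is}B(\tau_is)\,\mathbb 1\{s\ge0\},\qquad Z(\boldsymbol\tau;s)=(\phi_1*\cdots*\phi_n)(s).$$

The function $Z$ is positive and smooth for $s>0$. Averaging over the angles shows that the density of $|\mathbf u^H\mathbf f|^2$ is proportional to

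$$e^{c_0t}\,Z(q_1t,\dots,q_nt;\,1-t).\tag{18}$$

Next, we determine the sign of every second derivative of $\mathcal L=\ln Z$. By the product in (17), each $\phi_i$ is log-concave, and

$$\ell_i(s):=\partial_{\tau_i}\ln\phi_i(s)=\sum_l\frac s{a_l+\tau_is}$$

is nondecreasing in $s$. Let $\mathbb E_s$ refer to the law with density proportional to $\prod_i\phi_i(s_i)$ on $\{\sum_is_i=s\}$. Multiplying all $\phi_i$ by a common decaying exponential makes them integrable without changing this law. Hence (F1) applies to it.

*(a) $\partial_s^2\mathcal L\le0$.* A convolution of log-concave functions is log-concave.

*(b) $\partial_s\partial_{\tau_i}\mathcal L\ge0$.* We have $\partial_{\tau_i}\mathcal L=\mathbb E_s\ell_i(s_i)$, which is nondecreasing in $s$ by (F1).

*(c) $\partial_{\tau_i}\partial_{\tau_j}\mathcal L\le0$ for $i\ne j$.* This derivative equals $\mathrm{Cov}_s(\ell_i(s_i),\ell_j(s_j))$, and we argue as in [21]. Given $s_i$, the other coordinates have a law of the same form with total $s-s_i$. By (F1), $\mathbb E_s[\ell_j(s_j)\mid s_i]$ is nonincreasing in $s_i$. A nondecreasing and a nonincreasing function of one variable have nonpositive covariance.

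*(d) $\partial_{\tau_i}^2\mathcal L\le0$.* For $n=1$, this follows from the product in (17). For $n\ge2$, let $w(z)$ be $e^{c_iz}$ times the convolution of the other $\phi_j$ evaluated at $s-z$. This function is log-concave on $[0,s]$. The series in (17) gives

$$Z=\int_0^sB(\tau_iz)\,w(z)\,dz=\sum_{j\ge0}\mu_j\frac{\tau_i^j}{j!},\qquad\mu_j=\frac1{j!}\int_0^sz^jw(z)\,dz.$$

For $\tau_i>0$, let $J$ be a random integer with $\Pr(J=j)\propto\mu_j\tau_i^j/j!$. Then

$$\partial_{\tau_i}\mathcal L=\mathbb E\Big[\frac{\mu_{J+1}}{\mu_J}\Big],\qquad\partial_{\tau_i}^2\mathcal L=\frac1{\tau_i}\mathrm{Cov}\Big(\frac{\mu_{J+1}}{\mu_J},J\Big).$$

By (F2), $\mu_{j+1}/\mu_j$ is nonincreasing, so the covariance is nonpositive. The case $\tau_i=0$ follows by continuity.

Since all $q_i\ge0$, (a)–(d) show that the second derivative in $t$ of the logarithm of (18) is

$$\sum_{i,j}q_iq_j\,\partial_{\tau_i}\partial_{\tau_j}\mathcal L-2\sum_iq_i\,\partial_s\partial_{\tau_i}\mathcal L+\partial_s^2\mathcal L\le0.$$

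This proves log-concavity.

Finally, we deduce (3). If $N=1$ or $\mathbf u=\mathbf 0$, the gain is constant and (3) is Jensen's inequality. Otherwise, let $p$ be the density of the gain and $p_0$ that of $\mu\xi$. The ratio $p/p_0$ is log-concave with bounded support, so $\{p>p_0\}$ is a bounded interval of positive length.

Let $l$ be the affine function that agrees with $\varphi$ at the endpoints of this interval. By concavity, $(\varphi-l)(p-p_0)\ge0$ on $[0,\infty)$. The two densities have the same mass and mean, so $\int l\,(p-p_0)=0$. Hence $\int\varphi\,(p-p_0)\ge0$. ∎

## Appendix C: Proof of Lemma 4

A Smooth Label Cover instance consists of a regular graph $(\mathcal V,\mathcal E)$ and, for every edge $e=(v,w)$, two maps $\pi_{ev},\pi_{ew}:[n]\to[n']$. A labeling $\sigma:\mathcal V\to[n]$ satisfies $e$ if $\pi_{ev}(\sigma(v))=\pi_{ew}(\sigma(w))$. We use the following result of [12], as stated in [11, Theorem 2.1].

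*For all $\delta,\gamma>0$, there are constants $n,n'$, and a constant $t$ depending only on $\delta$, for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies less than a $\delta$ fraction. The instances have these properties:*

1. *For each vertex $v$ and labels $i\ne i'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.*
2. *Every preimage $\pi_{ev}^{-1}(j)$ has at most $t$ elements.*
3. *For every $\beta>0$, every set of $\beta|\mathcal V|$ vertices spans at least $(\beta^2/2)|\mathcal E|$ edges.*

*Choice of parameters.* Let $\boldsymbol\omega$ be uniform on $\{\pm1,\pm\mathrm j\}^n$. We claim that there is $0<\beta\le\epsilon^2/8$, independent of $n$, such that

$$\mathbb E\varphi(|\boldsymbol\omega^H\mathbf c|^2)\le\mathbb E\varphi(\|\mathbf c\|^2\xi)+\frac\epsilon4(1+\|\mathbf c\|)\tag{19}$$

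whenever $\|\mathbf c\|_\infty<\beta$ and $\varphi$ is $1$-admissible.

The left-hand side is at most $\|\mathbf c\|$, which settles the case $\|\mathbf c\|\le\epsilon/4$. Otherwise, the entries of $\mathbf c/\|\mathbf c\|$ have modulus below $4\beta/\epsilon$. For any sequence of unit vectors whose largest entry tends to zero, the inner product with $\boldsymbol\omega$ tends in law to $\mathcal{CN}(0,1)$, by Lindeberg's theorem and $\mathbb E\omega_i^2=0$. The second moments equal one, so the convergence also holds in the Wasserstein-1 distance. Since $z\mapsto\varphi(|z|^2)$ is $1$-Lipschitz on $\mathbb C$, (19) follows for small $\beta$.

Set $\delta=\beta^{10}/64$, then $t=t(\delta)$, and then $\gamma=\beta^{10}/(1024\,t^4)$.

*Construction.* Let $N=n|\mathcal V|$. As in [11], let $\mathcal H\subseteq\mathbb C^N$ consist of all families $(\mathbf c_v)_{v\in\mathcal V}$ of vectors in $\mathbb C^n$ such that

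$$\sum_{i\in\pi_{ev}^{-1}(j)}c_v(i)=\sum_{i\in\pi_{ew}^{-1}(j)}c_w(i)\qquad\text{for all }e=(v,w)\text{ and }j\in[n'].\tag{20}$$

The orthogonal projector $\boldsymbol\Pi$ onto $\mathcal H$ is rational and computable in polynomial time. With $\mathbf e_v$ a standard basis vector, the list consists of the $M=4^n|\mathcal V|$ vectors

$$\mathbf a_{v,\boldsymbol\omega}=\sqrt{|\mathcal V|}\;\boldsymbol\Pi(\mathbf e_v\otimes\boldsymbol\omega).$$

For a unit vector $\mathbf f$, put $(\mathbf c_v)_v=\sqrt{|\mathcal V|}\,\boldsymbol\Pi\mathbf f\in\mathcal H$. Then, with $v$ uniform,

$$\mathbf a_{v,\boldsymbol\omega}^H\mathbf f=\boldsymbol\omega^H\mathbf c_v,\qquad\mathbb E_{v,\boldsymbol\omega}|\boldsymbol\omega^H\mathbf c_v|^2=\mathbb E_v\|\mathbf c_v\|^2\le1.\tag{21}$$

This proves the matrix inequality in the lemma.

*YES case.* If $\sigma$ satisfies all edges, the family $\mathbf c_v=\mathbf e_{\sigma(v)}$ satisfies (20). The unit vector $\mathbf f=(\mathbf c_v)_v/\sqrt{|\mathcal V|}$ then has all gains equal to one.

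*NO case.* Fix a unit vector $\mathbf f$, and let

$$\mathcal V_0=\{v:\|\mathbf c_v\|_\infty\ge\beta,\ \|\mathbf c_v\|\le1/\beta\}.$$

We first show that $|\mathcal V_0|<\beta|\mathcal V|$, by the decoding argument of [11], [12]. Suppose otherwise. For $v\in\mathcal V_0$, define

$$\mathcal I_v=\{i:|c_v(i)|\ge\beta/2\},\qquad\mathcal I'_v=\{i:|c_v(i)|\ge\beta/(4t)\}.$$

These sets have at most $4/\beta^4$ and $16t^2/\beta^4$ elements, respectively. By property 1, at most $256\gamma t^4\beta^{-8}|\mathcal E|=(\beta^2/4)|\mathcal E|$ edges have an endpoint $v\in\mathcal V_0$ at which $\pi_{ev}$ is not injective on $\mathcal I'_v$. By property 3, at least $(\beta^2/4)|\mathcal E|$ edges inside $\mathcal V_0$ are therefore injective at both ends.

Take such an edge $e=(v,w)$ and a label $i$ with $|c_v(i)|\ge\beta$. Let $j=\pi_{ev}(i)$. The other labels in $\pi_{ev}^{-1}(j)$ lie outside $\mathcal I'_v$. By property 2, the left-hand side of (20) has modulus at least $3\beta/4$.

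On the right-hand side, the labels outside $\mathcal I'_w$ contribute at most $\beta/4$, and at most one label of $\mathcal I'_w$ occurs. That label must therefore occur, and it belongs to $\mathcal I_w$. Now label each $v\in\mathcal V_0$ independently and uniformly from $\mathcal I_v$. The edge $e$ is satisfied with probability at least $\beta^8/16$. The expected fraction of satisfied edges is thus at least $\beta^{10}/64=\delta$, a contradiction.

By (21) and Markov's inequality, at most a $\beta^2$ fraction of the vertices have $\|\mathbf c_v\|>1/\beta$. Hence at most a $2\beta$ fraction have $\|\mathbf c_v\|_\infty\ge\beta$.

By scaling, it suffices to prove (16) for $C=1$. On the vertices just counted, use $\mathbb E_{\boldsymbol\omega}\varphi(|\boldsymbol\omega^H\mathbf c_v|^2)\le\|\mathbf c_v\|$. By the Cauchy–Schwarz inequality, they contribute at most $\sqrt{2\beta}\le\epsilon/2$. On all other vertices, use (19). Altogether,

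$$\mathbb E_{v,\boldsymbol\omega}\,\varphi(|\boldsymbol\omega^H\mathbf c_v|^2)\le\mathbb E_v\mathbb E_\xi\,\varphi(\|\mathbf c_v\|^2\xi)+\epsilon\le\mathbb E\varphi(\xi)+\epsilon.$$

The last step uses Jensen's inequality in $v$, (21) and monotonicity. ∎
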